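# Matching worst-case bounds on the number of states needed to manage a contingent labor guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the contingent labor model of Pinker and Larson, a firm guarantees a number of paid shifts over $V$ periods. The associated dynamic program carries the unused guarantee as a state variable with order $V$ values. We determine how far this variable can be compressed in the worst case, assuming integer work, unit productivities and independent light-tailed inputs. For any fixed staffing level we construct a policy that carries only the backlog and one of $W$ other states between periods. Its expected total cost exceeds the optimum by at most $a_1\sqrt V e^{-a_2W^2/V}$. Overtime limits, absenteeism and partial demand information are allowed. We then give an example in which every staffing level and every such policy has excess cost at least $a_3\sqrt V e^{-a_4W^2/V}$, for even $V$ and $W\le V/5000$. The $a_i$ are positive constants independent of $V$ and $W$. Thus order $\sqrt{V\log V}$ states suffice for any fixed positive cost tolerance. They are necessary in the example, where exact optimality requires order $V$ states.

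*Keywords:* Manpower planning; Dynamic programming; State space reduction; Lower bounds

## 1. Introduction and literature review

Flexible work is often paired with a promise of minimum pay. On-call arrangements, annualized hours and agency contracts can all let an employer decide when work is done while fixing how much must be paid for. In the European Union, workers with unpredictable schedules must be told how many paid hours they are guaranteed (European Union, 2019). A guarantee that covers many periods ties daily staffing decisions together, because the cost of calling a worker today depends on whether the guaranteed shifts would otherwise go unused.

Pinker and Larson (2003) model these decisions with a dynamic program whose state consists of the work in the system and the unused guarantee $\kappa$. If $M$ contingent workers are guaranteed a fraction $G$ of $V$ periods, then $\kappa$ takes $MGV+1$ values. They identify this dimension as the main computational burden and bound the optimal decisions through problems from which it is absent. Their bounds narrow the search for an action but leave the number of states unchanged. In this paper we ask how many of those states are needed.

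We allow $\kappa$ to be replaced by any variable with $W$ values, updated by any rule. For integer work, unit productivities and independent light-tailed inputs we obtain two results. First, for each fixed staffing level, a dynamic program restricted to a suitable band loses at most a constant times $\sqrt V e^{-a_2W^2/V}$. The band is located by one-dimensional calculations. For a fixed tolerance and a fixed positive $MG$, this reduces the computation by a factor of order $\sqrt{V/\log V}$. Second, an example shows that no other choice of $W$ states improves this bound, apart from the two constants, as long as $W$ is at most a small multiple of $V$. In the example, $\sqrt V$ states give the same order of loss as discarding $\kappa$ altogether.

Guarantees over a horizon also appear in inventory theory, where Bassok and Anupindi (1997) and Wang et al. (2017) characterize optimal policies. Replacing a cumulative constraint by a price is standard (Altman, 1999), and a fixed price typically loses order $\sqrt V$ (Gallego and van Ryzin, 1994). The closest performance results concern the multi-secretary problem. Arlotto and Gurvich (2019) show that non-adaptive policies in general have regret of order $\sqrt V$, whereas a policy that knows the remaining budget has bounded regret; see also Vera and Banerjee (2021). Those results treat the two ends of the range of $W$ in models without backlog. To our knowledge the trade-off between them has not been determined. Our example is built around a two-type selection problem of their kind.

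Three of our techniques have precedents. He and Xu (2023) restrict a knapsack recursion to a square-root band after permuting the items at random. Periods linked by backlog cannot be permuted, so we justify our band by an exchange between two policies. That exchange adapts the proximity arguments of discrete convex analysis (Murota, 2003), a theory applied to inventory control by Zipkin (2008). Finally, our lower bound is related to the memory needed to estimate a sum of coin flips (Braverman et al., 2020, 2021), and it uses a weighted form of the pairwise-distance potential of Braverman et al. (2014). In our setting the policy also controls the quantity being counted and may store information in the backlog. The bound must moreover remain accurate for exponentially small losses.

Section 2 states the model and Section 3 constructs the policy. Section 4 presents the example, and Section 5 concludes. Proofs are collected in Appendix A.

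**Nomenclature**

| Symbol | Meaning |
|---|---|
| $V$ | number of periods |
| $S=(N,M)$ | numbers of regular and contingent workers |
| $K=MGV$ | number of guaranteed contingent shifts |
| $c_{\rm rw},c_{\rm cw},c_{\rm ot}$ | costs of a regular, contingent and overtime shift |
| $c_{\rm f}$ | fixed cost per contingent worker |
| $c_{{\rm b},t}$ | unit backlog penalty: $c_{\rm b}$ for $t<V$ and $c_{\rm B}$ for $t=V$ |
| $\bar\omega$ | overtime limit per period |
| $\phi_t,\theta_t$ | first and second batches of work in period $t$ |
| $n_t$ | regular workers present in period $t$ |
| $u_t,\omega_t$ | contingent and overtime shifts used in period $t$ |
| $b_t,U_t$ | backlog and cumulative contingent shifts after period $t$ |
| $W$ | number of states that replace the unused guarantee |

## 2. Model formulation

We use the model of Pinker and Larson (2003), indexed by periods rather than half-period stages.

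### 2.1. Definitions and assumptions

*Units.* Work and shifts are integers and all productivities equal one, as in their numerical study. The guarantee $K$ is an integer and all costs are non-negative. The overtime limit is $\bar\omega=\lfloor {\rm OT}_{\rm rw}\bar N+{\rm OT}_{\rm cw}M\rfloor$. Here $\bar N$ is expected attendance, and ${\rm OT}_{\rm rw},{\rm OT}_{\rm cw}$ are the overtime allowances per worker.

*Order of events.* Initially $b_0=U_0=0$. In period $t$ the manager observes $\phi_t$ and $n_t$ and chooses $u_t\in\{0,\dots,M\}$. Then $\theta_t$ is revealed. With $\psi_t=\phi_t-n_t$, the unfinished work is
$$x_t=(b_{t-1}+\psi_t+\theta_t-u_t)^+ .$$
The manager chooses $\omega_t\in\{0,\dots,\min(x_t,\bar\omega)\}$, which leaves $b_t=x_t-\omega_t$ and $U_t=U_{t-1}+u_t$.

*Demand and absenteeism.* The pairs $(\phi_t,n_t)$ and the variables $\theta_t$ are mutually independent. Let $\zeta_t=|\psi_t-\psi'_t|+|\theta_t-\theta'_t|$, where primes denote independent copies. We assume that, for some $s>0$,
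$$E\,e^{\zeta_t/s}\le 2\quad\text{for all }t. \tag{1}$$
Stationary Poisson demand with binomial attendance satisfies (1). We do not require identical distributions across periods or a stable backlog.

*Policies.* A policy may base each decision on everything observed so far. A *$W$-state policy* instead keeps a record $\ell_t\in\{1,\dots,W\}$, with $\ell_0$ fixed. It chooses $u_t$ from $(t,b_{t-1},\ell_{t-1},\phi_t,n_t)$. It chooses $\omega_t$ and $\ell_t$ from these quantities and $\theta_t$. The rules are arbitrary and may use a fresh random number in each period. The date and the exact backlog are not counted in $W$.

### 2.2. State reduction problem formulation

The cost of staffing level $S$ under policy $P$ is
$$C(S,P)=c_{\rm rw}NV+c_{\rm f}M+E\Big[c_{\rm cw}\max(K,U_V)+\sum_{t=1}^V(c_{\rm ot}\omega_t+c_{{\rm b},t}b_t)\Big].$$
Let $C(S)$ be its minimum over all policies, and let $C_W(S)$ be its infimum over $W$-state policies. Recording $\kappa=(K-U_t)^+$ gives $C_{K+1}(S)=C(S)$. We study $C_W(S)-C(S)$ for smaller $W$.

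## 3. Analysis

The construction has three steps:

- Any policy can be moved close to a policy that is nearly optimal at a flat contingent wage.
- One-dimensional calculations find a flat wage and a policy suited to the guarantee.
- Only a narrow band of guarantee balances around that policy's projected usage needs to be retained.

### 3.1. Dynamic optimization

For $w\in[0,c_{\rm cw}]$ define the *flat-wage cost*
$$L_w(P)=E\sum_{t=1}^V(wu_t+c_{\rm ot}\omega_t+c_{{\rm b},t}b_t),$$
and let $L_w^*$ be its minimum. This problem has no guarantee, so its recursion is one-dimensional. Put
$$r_w(U)=(c_{\rm cw}-w)(U-K)^++w(K-U)^+ .$$
This function is non-negative, convex and $c_{\rm cw}$-Lipschitz. With $C_0=c_{\rm rw}NV+c_{\rm f}M+(c_{\rm cw}-w)K$, we have
$$C(S,P)=C_0+L_w(P)+E\,r_w(U_V^P). \tag{2}$$
Superscripts identify the policy, and all policies are run on the same inputs.

**Proposition 1.** *Let $P$ and $Q$ be policies and let $R\ge0$ be an integer. There is a policy $P'$ such that:*

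*(a) on every sample path, $|U_t^{P'}-U_t^Q|\le R$ and $|b_t^{P'}-b_t^Q|\le4R$ for all $t$;*

*(b) $U_V^{P'}$ is the point of $[U_V^Q-R,\,U_V^Q+R]$ nearest to $U_V^P$;*

*(c) $L_w(P')\le L_w(P)+L_w(Q)-L_w^*$.*

**Proof.** See Appendix A. □

In particular, if $Q$ is optimal at wage $w$, moving $P$ toward $Q$ does not increase its flat-wage cost.

#### 3.1.1. Reference policy

A *threshold policy* has the form
$$u_t=\min\{M,(b_{t-1}+\psi_t-X_t)^+\},\qquad \omega_t=\min\{\bar\omega,(x_t-\beta_t)^+\},$$
where $X_t\in\mathbb Z\cup\{\pm\infty\}$ and $\beta_t\in\mathbb Z_+\cup\{\infty\}$. It is a one-state policy. Write $A=2M+\bar\omega$.

**Proposition 2.** *For every $\delta>0$ there are a wage $w\in[0,c_{\rm cw}]$, a threshold policy $Q$ and a real number $K_0$ such that:*

*(a) from every period and backlog, the remaining flat-wage cost of $Q$ is within $\delta$ of the minimum;*

*(b) $r_w(K_0)=0$ and $|E\,U_V^Q-K_0|\le A$.*

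*They can be found with $O(\log(2+V+c_{\rm cw}MV/\delta))$ one-dimensional recursions.*

**Proof.** See Appendix A. □

#### 3.1.2. Band policy

Fix $w,Q,K_0$ as in Proposition 2. Suppose that $Q$ is followed from backlog $b$ at the end of period $t$. Let $h_t(b)$ be the expected number of remaining contingent shifts and $q_t(b)$ the expected remaining flat-wage cost. The projected deviation of total usage from $K_0$ is
$$d_t(b,U)=U+h_t(b)-K_0 .$$
For an integer $R\ge0$, the *band* consists of the states with $|d_t(b,U)|\le6R$.

Set $F_V(b,U)=r_w(U)$. For $t<V$ and states outside the band, set
$$F_t(b,U)=q_t(b)+c_{\rm cw}\big(|d_t(b,U)|+s\sqrt V\big). \tag{3}$$
Inside the band use the recursion
$$F_t(b,U)=E_{\psi_{t+1}}\min_u\Big\{wu+E_{\theta_{t+1}}\min_\omega\big[c_{\rm ot}\omega+c_{{\rm b},t+1}b'+F_{t+1}(b',U+u)\big]\Big\}, \tag{4}$$
where $b'=(b+\psi_{t+1}+\theta_{t+1}-u)^+-\omega$ and the minima are over feasible actions.

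The *band policy* takes the minimizing actions in (4) until it first finds itself outside the band. From then on it follows $Q$. For each $(t,b)$ the band contains at most $12R+1$ values of $U$. The policy needs only its position among these values and one further state to record an exit. It is therefore a $(12R+2)$-state policy. Let $\widehat C(S)=C_0+F_0(0,0)$.

**Proposition 3.** *Under the assumptions of Section 2.1 there are constants $a_1,a_2>0$, depending only on $c_{\rm cw},M,\bar\omega$ and $s$, with the following properties. For $W\ge2$ and $R=\lfloor(W-2)/12\rfloor$, the band policy costs at most $\widehat C(S)$, and*
$$\widehat C(S)\le C(S)+2\delta+a_1\sqrt V e^{-a_2W^2/V}.$$
*For all $V$, $K$ and $W\ge1$,*
$$C_W(S)-C(S)\le a_1\sqrt V e^{-a_2W^2/V}. \tag{5}$$

**Proof.** See Appendix A. □

The benchmark in (5) is the exact optimum of the full dynamic program, and the loss is a total over the horizon.

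### 3.2. Pool-sizing problem

Let $V\ge2$ and $0<\varepsilon\le1$, and fix a finite set of candidate staffing levels. Take $\delta=\varepsilon/4$ and let $W$ be a sufficiently large multiple of $\sqrt{V\log(V/\varepsilon)}$. Proposition 3 gives $C(S)\le\widehat C(S)\le C(S)+\varepsilon$ for every candidate. Minimizing $\widehat C$ therefore yields a staffing level and a policy within $\varepsilon$ of the best candidate's optimal cost.

Measure effort in units of one recursion over periods and backlog levels. Evaluating a candidate then takes
$$O\Big(\sqrt{V\log(V/\varepsilon)}+\log(V/\varepsilon)\Big)$$
units, including the work of locating the band. The full recursion takes $MGV+1$ units.

## 4. A numerical example

We now show that the form of (5) cannot be improved. We take the cost and overtime parameters used by Pinker and Larson:
$$c_{\rm rw}=1,\quad c_{\rm cw}=1.2,\quad c_{\rm ot}=2,\quad c_{\rm f}=0,\quad c_{\rm b}=c_{\rm B}=2.5,\quad {\rm OT}_{\rm rw}={\rm OT}_{\rm cw}=0.25 .$$
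Let $G=1/2$, let $V$ be even, and assume no absenteeism. The first batch is $\phi_t=7+\xi_t$, where $\xi_t$ is 0 or 1 with equal probability. The second batch $\theta_t$ is 1 with probability $1/4$ and 0 otherwise.

Call period $t$ *busy* if $\xi_t=1$. Let $\Xi=\sum_t\xi_t$ be the number of busy periods. Let $B=\sum_t(1-\xi_t)u_t$ be the number of contingent shifts used in the other periods.

**Proposition 4.** *Let $S^*=(7,1)$. In the example, $C(S^*)\le8.1V+0.175\sqrt V$, and $C(S)\ge8.2V$ for every $S\ne S^*$. Every policy $P$ satisfies*
$$C(S^*,P)-C(S^*)\ge0.3\,E\big|B-(K-\Xi)^+\big|+0.5\,E\sum_{t=1}^Vb_t . \tag{6}$$

**Proof.** See Appendix A. □

At $S^*$ a contingent shift saves 2 in expected overtime cost in a busy period and 0.5 otherwise. The wage lies between these amounts. The worker should therefore be called in a quiet period only to use a shift that would otherwise be wasted. Inequality (6) charges a policy for misjudging the number of such shifts. It also charges for backlog, which a policy might try to use as additional memory.

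**Proposition 5.** *There are absolute constants $a_3\in(0,1/2)$ and $a_4>0$ such that, in the example, for every even $V$ and $1\le W\le V/5000$,*
$$\inf_S C_W(S)-\min_S C(S)\ge a_3\sqrt V e^{-a_4W^2/V}.$$

**Proof.** See Appendix A. □

The proof considers $J$ well-separated demand totals for the first third of the horizon. Each is taken from a range of probability $e^{-O(J^2)}$, so a policy with small enough loss must perform well after all of them. To do so it must keep counting during the middle third. This takes order $\sqrt V$ states per period for each total, and different totals cannot share those states.

Let $W^*(V,\varepsilon)$ be the least $W$ for which $\inf_SC_W(S)\le\min_SC(S)+\varepsilon$.

**Corollary 1.** *In the example, for even $V\ge5000$ and $e^{-V}\le\varepsilon\le a_3^2\sqrt V$,*
$$W^*(V,\varepsilon)=\Theta\Big(\sqrt{V\log(\sqrt V/\varepsilon)}\Big),$$
*with absolute implied constants. Also $W^*(V,0)=\Theta(V)$.*

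**Proof.** Proposition 4 shows that $S^*$ is optimal. The upper bounds follow from (5) and from $C_{K+1}(S^*)=C(S^*)$.

Put $\lambda=\log(\sqrt V/\varepsilon)$, so that $2\log(1/a_3)\le\lambda\le2V$. If $W^*>V/5000$, then $W^*$ is at least a constant times $\sqrt{V\lambda}$. Otherwise Proposition 5 gives $a_4(W^*)^2/V\ge\lambda-\log(1/a_3)\ge\lambda/2$. For $\varepsilon=0$ it gives $W^*>V/5000$. □

## 5. Conclusions

With integer work, unit productivities and independent light-tailed inputs, most values of the guarantee state can be discarded when the horizon is long. For fixed staffing and a fixed positive tolerance, order $\sqrt{V\log V}$ values are enough. They can be located with the one-dimensional calculations that Pinker and Larson use to bound actions. Our example shows that no method of encoding the history reduces this order in general.

The lower bound concerns the states a policy carries between periods. It is not a bound on running time, and it does not exclude a simple rule applied to the exact balance. It is also a worst-case result: the guarantee in the example equals the expected number of busy periods, and other guarantees may need fewer states. Our constants are very conservative, so the results describe orders of growth rather than savings at a particular horizon. The sharp constant in the exponent and the case of unequal productivities remain open.

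## Appendix A. Proofs

We use the following standard facts.

**Property A.1** (Doob's inequalities; Williams, 1991, Chapter 14). *If $Y_0,\dots,Y_V$ is a non-negative submartingale and $y>0$, then $\Pr(\max_tY_t\ge y)\le E\,Y_V/y$ and $E\max_tY_t^2\le4E\,Y_V^2$.*

**Property A.2.** *Let $T$ be a sum of $\nu\ge4$ independent fair signs. Then:*

*(a) $\Pr(|T|>4\sqrt\nu)\le2e^{-8}$;*

*(b) $E|T|\ge\sqrt{\nu/3}$;*

*(c) $\Pr(y\sqrt\nu\le T\le(y+1)\sqrt\nu)\ge e^{-(y+1)^2}/6$ whenever $y\ge0$ and $y+1\le\sqrt\nu$.*

Part (a) is the inequality of Hoeffding (1963). Part (b) follows from Hölder's inequality, $ET^2=\nu$ and $ET^4\le3\nu^2$.

For (c), let $H$ be binary entropy in natural units. We have $\binom\nu i\ge e^{\nu H(i/\nu)}/\sqrt{2\nu}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7) and $\log2-H((1+x)/2)\le x^2$. Hence $\Pr(T=k)\ge e^{-k^2/\nu}/\sqrt{2\nu}$ for every attainable $k$. The interval in (c) contains at least $\sqrt\nu/4$ such values.

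**Proof of Proposition 1.** We first relax the model by permitting deliberate idleness. A *plan* consists of integers $u_t\in[0,M]$ and $y_t\ge-\bar\omega$ such that
$$b_t=b_{t-1}+\psi_t+\theta_t-u_t+y_t\ge0 .$$
Here $u_t$ must be known at the contingent decision of period $t$, and $y_t$ at the overtime decision. The cost of the plan on a sample path is
$$\sum_t\big[wu_t+c_{\rm ot}(-y_t)^++c_{{\rm b},t}b_t\big].$$
Every policy defines a plan of equal cost, with $y_t$ equal to idle capacity minus overtime.

Conversely, every plan can be implemented by a policy at no greater cost. Denote the policy's quantities by tildes. Use the plan's $u_t$ and set $\tilde\omega_t=(\tilde x_t-b_t)^+$, so that $\tilde b_t=\min(\tilde x_t,b_t)\le b_t$. Since $\tilde b_{t-1}\le b_{t-1}$, we have $\tilde x_t\le(b_t-y_t)^+$. It follows that $\tilde\omega_t\le(-y_t)^+\le\bar\omega$. Thus the policy is feasible and no cost term increases.

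Let $Y_t=\sum_{i\le t}y_i$ and $\chi(x)=\max\{-R,\min\{x,R\}\}$. Define plan 1 by
$$U_t^1=U_t^Q+\chi(U_t^P-U_t^Q),\qquad Y_t^1=Y_t^Q+\chi(Y_t^P-Y_t^Q).$$
Define plan 2 by $U_t^2=U_t^P+U_t^Q-U_t^1$ and $Y_t^2=Y_t^P+Y_t^Q-Y_t^1$. Both respect the timing of information.

For any $x$ and $x'$, the number $\chi(x)-\chi(x')$ lies between $0$ and $x-x'$. Apply this fact to
$$u_t=U_t-U_{t-1},\qquad y_t=Y_t-Y_{t-1},\qquad b_t=\sum_{i\le t}(\psi_i+\theta_i)+Y_t-U_t .$$
It shows that each of $u_t^1,y_t^1,b_t^1$ lies between its values under $P$ and $Q$. The same holds for plan 2, because the values for the two plans have the same sum as those for $P$ and $Q$. Both plans are therefore feasible. By convexity of each cost term, their expected costs sum to at most $L_w(P)+L_w(Q)$.

Plan 2 can be implemented, so its expected cost is at least $L_w^*$. Let $P'$ implement plan 1. This proves (b), (c) and the first bound in (a).

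For the second bound, note that $|b_t^1-b_t^Q|\le2R$. Hence $b_t^{P'}\le b_t^Q+2R$. Let $i\le t$ be the last time at which $b_i^{P'}=b_i^1$ or $b_i^Q=0$; time 0 qualifies. In either case $b_i^{P'}-b_i^Q\ge-2R$. In periods $i+1,\dots,t$, policy $P'$ uses no overtime and $Q$ has no idle capacity. Therefore
$$b_t^{P'}-b_t^Q\ge(b_i^{P'}-b_i^Q)-(U_t^1-U_t^Q)+(U_i^1-U_i^Q)\ge-4R .\qquad\square$$

The next lemma is the integer version of the threshold results of Pinker and Larson (2003, Lemma 1 and Proposition 3).

**Lemma A.1.** *For each $w\ge0$, some threshold policy $Q_w$ minimizes the remaining flat-wage cost from every period and backlog.*

**Proof.** Let $v_t(b)$ be the minimum cost after period $t$, with $v_V=0$. Suppose that $v_t$ is convex and non-decreasing on $\mathbb Z_+$, and put $g(b)=c_{{\rm b},t}b+v_t(b)$.

Given $x_t=x$, the overtime decision minimizes $c_{\rm ot}x+[g(b)-c_{\rm ot}b]$ over integers $b\in[(x-\bar\omega)^+,x]$. The point nearest to a minimizer $\beta_t$ of the convex bracketed function is optimal. If there is no minimizer, take $\beta_t=\infty$. The resulting value $\tilde g(x)$ is convex, being an infimal convolution of convex sequences. It is non-decreasing because, if $\omega$ is feasible at $x+1$, then $\min(\omega,x)$ is feasible at $x$ and costs no more.

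Thus $\bar g(y)=E\,\tilde g((y+\theta_t)^+)$ is convex and non-decreasing on $\mathbb Z$. Given $z=b_{t-1}+\psi_t$, the contingent decision minimizes $wu+\bar g(z-u)$ over $0\le u\le M$. The same argument gives a threshold $X_t$, possibly infinite, and a value that is convex and non-decreasing in $z$. Taking the expectation over $\psi_t$ completes the induction. □

**Lemma A.2.** *Under a threshold policy, changing one of $b_{t-1},\psi_t,\theta_t$ by $k$ units, with all other inputs fixed, changes $u_t+\dots+u_V$ by at most $|k|$. In particular, $h_t$ is 1-Lipschitz.*

**Proof.** At each decision, both the shifts used and the work left over are non-decreasing functions of the work presented. An increase of $k\ge0$ in one of the three quantities therefore produces increases $\Delta u_t,\Delta b_t\ge0$ with $\Delta u_t+\Delta b_t\le k$. For the same reason, $\Delta u_i,\Delta b_i\ge0$ and $\Delta u_i+\Delta b_i\le\Delta b_{i-1}$ for $i>t$. Summing proves the claim. □

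**Proof of Proposition 2.** Write $\mu(Q)=E\,U_V^Q$. If $\mu(Q_{c_{\rm cw}})\ge K$, take $w=c_{\rm cw}$. If instead $\mu(Q_0)\le K$, take $w=0$. In either case $Q=Q_w$ and $K_0=\mu(Q)$ have the required properties.

Otherwise $\mu(Q_0)>K>\mu(Q_{c_{\rm cw}})$. Bisection gives $w'<w$ with
$$\mu(Q_{w'})\ge K\ge\mu(Q_w),\qquad (w-w')MV\le\delta .$$
Raising the wage from $w'$ to $w$ increases any policy's remaining cost by an amount between 0 and $\delta$. Hence $Q_{w'}$ is within $\delta$ of optimal at wage $w$ from every state.

Let $Q^i$ follow $Q_w$ through period $i$ and $Q_{w'}$ afterward. Its decisions through period $i$ are optimal at wage $w$, so $Q^i$ satisfies (a). Bisection on $i$ finds an index with $\mu(Q^i)\ge K\ge\mu(Q^{i+1})$.

These two policies have different rules only in period $i+1$. In that period their usage differs by at most $M$ and their ending backlogs by at most $M+\bar\omega$. Lemma A.2 gives $|\mu(Q^i)-\mu(Q^{i+1})|\le A$. Take $Q=Q^i$ and $K_0=K$. Each bisection step uses a bounded number of one-dimensional recursions. □

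**Lemma A.3.** *Let $m_t=d_t(b_t^Q,U_t^Q)$, $m^*=\max_{0\le t\le V}|m_t|$ and $\gamma=1/(8s(s+M))$. Then*
$$\big(E(m^*)^2\big)^{1/2}\le A+2s\sqrt V,\qquad \Pr(m^*>R)\le2e^{\gamma A^2}e^{-\gamma R^2/(2V)} .$$
*From any period and backlog, the remaining usage of $Q$ has standard deviation at most $s\sqrt V$.*

**Proof.** The variable $m_t$ is the conditional expectation of $U_V^Q-K_0$ given the first $t$ periods. It is therefore a martingale, with $|m_0|\le A$ and $|m_t-m_0|\le MV$.

Condition on the first $t-1$ periods. By Lemma A.2, replacing $(\psi_t,\theta_t)$ by an independent copy changes $m_t$ by at most $\zeta_t$. Assumption (1) gives $E\zeta_t^k\le k!\,s^k$ for $k\ge1$. The conditional variance of $m_t$ is thus at most $E\zeta_t^2/2\le s^2$. This argument applies from any starting state and proves the last assertion. With Property A.1 it also proves the first.

For $|\lambda|\le1/(2s)$, Jensen's inequality and symmetry bound the conditional expectation of $e^{\lambda(m_t-m_{t-1})}$ by
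$$E\cosh(\lambda\zeta_t)\le\frac1{1-\lambda^2s^2}\le e^{2\lambda^2s^2}.$$
For $0\le r\le MV$, apply Property A.1 to $e^{\pm\lambda(m_t-m_0)}$ with $\lambda=r/(4s(s+M)V)$. This gives
$$\Pr\big(\max_t|m_t-m_0|>r\big)\le2e^{-\lambda r+2\lambda^2s^2V}\le2e^{-\gamma r^2/V}.$$
For $r>MV$ the probability is zero. Hence $\Pr(m^*>R)\le2\exp\{-\gamma((R-A)^+)^2/V\}$. Finally, use $((R-A)^+)^2\ge R^2/2-A^2$. □

**Proof of Proposition 3.** We have $r_w(U)\le c_{\rm cw}|U-K_0|$. By Lemma A.3, expression (3) therefore bounds the remaining flat-wage cost of $Q$ plus its expected terminal charge $r_w$. Backward induction and (2) show that the band policy costs at most $\widehat C(S)$.

Let $P$ be optimal for $C(S)$, and obtain $P'$ from Proposition 1. Let $\tau$ be the first time at which $P'$ is outside the band, or $V$ if there is no earlier such time. By (4), $F_0(0,0)$ is at most the expected flat-wage cost of $P'$ through period $\tau$ plus $E\,F_\tau(b_\tau^{P'},U_\tau^{P'})$.

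Proposition 1(a) and Lemma A.2 give
$$|d_t(b_t^{P'},U_t^{P'})|\le|m_t|+5R .$$
Thus $\tau<V$ implies $m^*>R$. By Proposition 2(a), $q_\tau(b_\tau^{P'})$ exceeds the conditional expected remaining flat-wage cost of $P'$ by at most $\delta$. Since $r_w\ge0$,
$$F_0(0,0)\le L_w(P')+\delta+E\,r_w(U_V^{P'})+c_{\rm cw}E\big[(m^*+5R+s\sqrt V)\mathbf 1_{\{m^*>R\}}\big]. \tag{7}$$

Proposition 1(c) gives $L_w(P')\le L_w(P)+\delta$. Let $k$ be the point of $[U_V^Q-R,U_V^Q+R]$ nearest to $K_0$. By Proposition 1(b), $U_V^{P'}$ lies between $U_V^P$ and $k$. Since $r_w$ is convex and non-negative,
$$r_w(U_V^{P'})\le r_w(U_V^P)+r_w(k)\le r_w(U_V^P)+c_{\rm cw}(|m_V|-R)^+ .$$
Substitute these bounds in (7). Then (2), the Cauchy–Schwarz inequality and Lemma A.3 yield
$$\begin{aligned}\widehat C(S)-C(S)&\le2\delta+c_{\rm cw}E\big[(7m^*+s\sqrt V)\mathbf 1_{\{m^*>R\}}\big]\\&\le2\delta+\sqrt2\,c_{\rm cw}(7A+15s)e^{\gamma A^2/2}\sqrt V\,e^{-\gamma R^2/(4V)} .\end{aligned}$$
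Since $W\le12R+13$, we have $W^2\le288R^2+338$. This proves the bound on $\widehat C(S)$ with $a_2=\gamma/1152$ and a suitable $a_1$.

For $W=1$ use $Q$ itself. By (2) and Lemma A.3 its excess cost is at most $\delta+c_{\rm cw}(A+s\sqrt V)$. Enlarging $a_1$ if necessary and letting $\delta\downarrow0$ proves (5). □

**Proof of Proposition 4.** For any staffing level,
$$2\omega_t+2.5b_t=2x_t+0.5b_t\ge2(\phi_t+\theta_t-N-u_t)^++0.5b_t . \tag{8}$$

First consider $S^*$, for which $K=V/2$, $\bar\omega=2$ and $u_t\in\{0,1\}$. Averaging over $\theta_t$ gives
$$2E_{\theta_t}(\xi_t+\theta_t-u_t)^+=0.5+2\xi_t(1-u_t)-0.5(1-\xi_t)u_t .$$
Let $D=\sum_t\xi_t(1-u_t)$, so that $U_V=\Xi-D+B$. Put $g(U)=1.2\max(K,U)-0.5U$. Then
$$C(S^*,P)\ge7.5V+E\Big[0.5\,\Xi+g(U_V)+1.5D+0.5\sum_tb_t\Big], \tag{9}$$
with equality if there is never any backlog.

Let $U^*=\max(K,\Xi)$. The function $g$ has slope $-0.5$ below $K$ and slope $0.7$ above $K$. We claim that
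$$g(U_V)-g(U^*)+1.5D\ge0.3\big(|U_V-U^*|+D\big). \tag{10}$$
This follows from the slopes if $U_V\ge U^*$ or $U^*=K$. In the remaining case $U_V<U^*=\Xi$, so $U^*-U_V\le D$. The left side is then at least $0.8D$ and the right side at most $0.6D$.

Consider the policy that clears all unfinished work by overtime and sets $u_t=1$ exactly when $\xi_t=1$ or $K-U_{t-1}\ge V-t+1$. It has $D=0$ and no backlog. The quantity $K-U_t-(V-t)$ starts below zero and rises by one whenever $u_t=0$. If it reaches zero it stays there, and then $U_V=K\ge\Xi$. If it never reaches zero, then $U_V=\Xi>K$. Thus $U_V=U^*$.

By (9) and (10) this policy is optimal, and
$$C(S^*)=8.1V+0.7E(\Xi-K)^+\le8.1V+0.175\sqrt V .$$
Since $B-(K-\Xi)^+=U_V-U^*+D$, inequalities (9) and (10) also give (6).

For the other staffing levels use (8). When $\phi_t\ge N$, every integer $u\ge0$ satisfies
$$1.2u+2E_{\theta_t}(\phi_t+\theta_t-N-u)^+\ge1.2(\phi_t-N)+0.5 .$$
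The expected cost per period is therefore at least $9.5-0.2N\ge8.3$ for $N\le6$, and at least $8.25$ for $N=8$. For $N\ge9$, regular wages alone are at least 9 per period. For $S=(7,0)$ the cost per period is at least $7+2(0.75)=8.5$. For $N=7$ and $M\ge2$, regular and guaranteed wages are at least $8.2$ per period. □

The next lemma shows that a process whose output is well correlated with a sum of random signs must often occupy states of small probability.

**Lemma A.4.** *Let $Z_t=\Phi_t(Z_{t-1},\sigma_t,\eta_t)$, $t=1,\dots,\nu$, be a process on a countable set, and let $f=\Phi(Z_\nu,\eta)\in[-1,1]$. Suppose that $Z_0$, $\eta$ and all the $\sigma_t$ and $\eta_t$ are mutually independent, and that the $\sigma_t$ are fair signs. Put $p_t(i)=\Pr(Z_t=i)$. For every $\rho>0$,*
$$E\Big[f\sum_{t=1}^\nu\sigma_t\Big]\le\frac1\rho+\Big(\sum_{t=0}^{\nu-1}\Pr\big(p_t(Z_t)<\rho\big)\Big)^{1/2}.$$

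**Proof.** Let $f_t$ be the conditional expectation of $f$ given the history through time $t$. It is a function of $Z_t$ and a martingale in $[-1,1]$. Put $\Delta_t=f_{t+1}-f_t$ and $\alpha_t(i)=E[\,|\Delta_t|\mid Z_t=i]$. Then
$$E[f\sigma_{t+1}]=E[\Delta_t\sigma_{t+1}]\le E|\Delta_t|,\qquad \sum_tE\Delta_t^2\le1 .$$

Run an independent copy of the process, denoted by primes. Then $|f_t-f'_t|$ is a submartingale. On the event $Z_t=Z'_t=i$ its value is zero, and its expected next value is
$$E\big[\,|\Delta_t-\Delta'_t|\mid Z_t=Z'_t=i\big]\ge\alpha_t(i)$$
by Jensen's inequality. Consequently
$$\sum_t\sum_ip_t(i)^2\alpha_t(i)\le E|f_\nu-f'_\nu|=2\int_{-1}^1\Pr(f_\nu\le x)\Pr(f_\nu>x)\,dx\le1 .$$
States with $p_t(i)\ge\rho$ therefore contribute at most $1/\rho$ to $\sum_tE|\Delta_t|$. By the Cauchy–Schwarz inequality, the other states contribute at most the square root in the statement. □

**Proof of Proposition 5.** The hypothesis implies $V\ge5000$. By Proposition 4, any $S\ne S^*$ has excess cost at least $0.05V$. It remains to consider a $W$-state policy at $S^*$. Let $\Delta$ be its excess cost and let $Z_t=(b_t,\ell_t)$.

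Put $\nu=\lfloor V/3\rfloor$ and divide the horizon into blocks of lengths $\nu,\nu,V-2\nu$. Let $T_1,T_2,T_3$ be the sums of $\sigma_t=2\xi_t-1$ over these blocks, and define
$$\Lambda=\big|2B-(-T_1-T_2-T_3)^+\big| .$$
Since $2(K-\Xi)=-T_1-T_2-T_3$, inequality (6) gives
$$E\Lambda+E\sum_tb_t\le7\Delta. \tag{11}$$
Set
$$J=\lfloor80W/\sqrt\nu\rfloor+1,\qquad z=10J,\qquad p=e^{-(z+1)^2}/6 .$$
We have $W\le\nu/1600$ and $\nu\ge484$. Hence $z+1\le800W/\sqrt\nu+11\le\sqrt\nu$. We will show that
$$\frac{7\Delta}{p^2\sqrt\nu}>10^{-6}. \tag{12}$$
Since $\nu\ge V/4$ and $(z+1)^2\le2(800W)^2/\nu+242$, this proves the proposition. Suppose that (12) fails.

*Step 1: the policy estimates past demand.* Define the events
$$\mathcal E_\pm=\{\pm T_3\ge z\sqrt\nu\},\qquad \mathcal H=\{|T_1+T_2|\le z\sqrt\nu\}.$$
The events $\mathcal E_\pm$ are disjoint and independent of the first two blocks. Each has probability at least $p$ by Property A.2(c), since the third block has at least $\nu$ periods.

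Write $B=B'+B''$, where $B''$ is the contribution of the third block, and put $\widehat T=-2B''-T_3$. This estimate depends on the first two blocks only through $Z_{2\nu}$.

On $\mathcal H\cap\mathcal E_+$ we have $2B'\le\Lambda$. On $\mathcal H\cap\mathcal E_-$ we have $|\widehat T-T_1-T_2|\le\Lambda+2B'$. The variable $B'\mathbf 1_{\mathcal H}$ has the same distribution given $\mathcal E_+$ as given $\mathcal E_-$. Therefore
$$E\big[\,|\widehat T-T_1-T_2|\mathbf 1_{\mathcal H}\mid\mathcal E_-\big]\le E[\Lambda\mid\mathcal E_-]+E[\Lambda\mid\mathcal E_+]\le E\Lambda/p .$$
By (11), the variable
$$\Gamma=\frac1{\sqrt\nu}\Big(|\widehat T-T_1-T_2|\mathbf 1_{\mathcal H}+\sum_{t=\nu}^{2\nu-1}b_t\Big)$$
satisfies $E[\Gamma\mid\mathcal E_-]\le7\Delta/(p\sqrt\nu)\le10^{-6}p$.

*Step 2: the estimate is accurate after $J$ different first-block totals.* For $j=0,\dots,J-1$, the sum $T_1$ lies in $[10j\sqrt\nu,(10j+1)\sqrt\nu]$ with probability at least $p$. This interval therefore contains an attainable value $k_j$ with
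$$E[\Gamma\mid\mathcal E_-,\,T_1=k_j]\le10^{-6}.$$
Write $\Pr_j$ and $E_j$ for this conditioning. It leaves the distribution of the inputs in the second block unchanged.

Let $\mathcal G_j$ be the event that $|T_2|\le4\sqrt\nu$ and $|\widehat T-k_j-T_2|\le\sqrt\nu/200$. Under $\Pr_j$ the first condition implies $\mathcal H$. Property A.2(a) and Markov's inequality give
$$\Pr\nolimits_j(\mathcal G_j^c)\le2e^{-8}+200\cdot10^{-6}<0.001. \tag{13}$$

*Step 3: each total needs many states.* Let $f=1$ if $\widehat T\ge k_j$ and $f=-1$ otherwise. On $\mathcal G_j$, the inequality $fT_2<0$ forces $|T_2|\le\sqrt\nu/200$. By Property A.2(b), (13) and the Cauchy–Schwarz inequality,
$$E_j[fT_2]\ge\sqrt{\nu/3}-\frac{\sqrt\nu}{100}-2\sqrt{0.001\,\nu}\ge\frac{\sqrt\nu}2 .$$
Call a pair $(t,i)$ *light for $j$* if $\Pr_j(Z_t=i)<4/\sqrt\nu$. Apply Lemma A.4 to the second block under $\Pr_j$, with $\rho=4/\sqrt\nu$. Here $\eta_t$ comprises the second batch and the period's random number, and $\eta$ comprises all randomness in the third block. We obtain
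$$\sum_{t=\nu}^{2\nu-1}\Pr\nolimits_j\big((t,Z_t)\text{ is light for }j\big)\ge\nu/16. \tag{14}$$

*Step 4: the totals need different states.* For $\nu\le t<2\nu$, start the policy from state $i$ at the end of period $t$ and draw the remaining inputs conditionally on $\mathcal E_-$. The resulting distribution of $\widehat T$ depends only on $(t,i)$. Say that $(t,i)$ *belongs to $j$* if this distribution gives probability greater than $1/2$ to
$$|\widehat T-k_j|<4.5\sqrt\nu .$$
The $k_j$ are at least $9\sqrt\nu$ apart, so a pair belongs to at most one $j$.

The displayed event contains $\mathcal G_j$. By (13), the $\Pr_j$-probability that $(t,Z_t)$ does not belong to $j$ is at most $0.002$. Backlog is an integer, so $E_j\Gamma\le10^{-6}$ also gives
$$\sum_{t=\nu}^{2\nu-1}\Pr\nolimits_j(b_t>0)\le10^{-6}\nu .$$

Consider the pairs that are light for $j$, belong to $j$ and have zero backlog. By (14), their probabilities $\Pr_j(Z_t=i)$ sum to at least
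$$\nu\,(1/16-0.002-10^{-6})\ge\nu/20 .$$
Each has probability less than $4/\sqrt\nu$, so there are at least $\nu^{3/2}/80$ of them. These collections are disjoint for different $j$, and there are only $\nu W$ pairs with zero backlog. Hence $J\le80W/\sqrt\nu$, contrary to the definition of $J$. This proves (12). □
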